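\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\mse}{\operatorname{mse}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
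\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Dimension-Free Gaussian Calibration\\ for Quantum Symmetry Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical symmetry release prices the search for a breaking direction in a Gaussian experiment with $M$ shots per coordinate. It leaves open how many state copies this represents when the coordinates do not commute. We answer the question for classification, including arbitrary composite tests, and for estimation under squared error. If every unit combination of the observables has second moment at most $s^2$ on the model, then $2M$ copies in total, measured collectively, give at most four times the minimax risk of the Gaussian experiment with noise variance $s^2/M$. The number of observables, the Hilbert dimension, and the number of hypotheses are arbitrary. The factor two is optimal, already for binary tests. We also prove a converse against all measurements. For states between $c_-\sigma$ and $c_+\sigma$, with $\sigma$ of full rank, the risk of $n$ copies lies, up to factors two and four, between the risks of the quantum Gaussian shift experiment at sample sizes $n/c_-$ and $n/c_+$. This form of local asymptotic normality holds at every sample size and in every dimension. When the perturbations couple only comparable eigenvalues of $\sigma$, it calibrates the classical Fisher--Gram experiment up to constants. For vanishing relative perturbations of the maximally mixed state, sharp Gaussian thresholds become sharp copy thresholds. Examples show that the eigenvalue condition cannot be dropped and that the Gaussian record itself cannot be produced with bounded overhead.
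\end{abstract}

\section{Introduction}

A decision to relax a symmetry rests on many expectation values at once: gradients, curvature entries, or the means of a dictionary of breaking observables. Chen's theory of statistical symmetry release \cite{Chen} models these quantities by
\begin{equation}
Z=\mu+\frac{s}{\sqrt M}\,\xi,\qquad \xi\sim\mathcal N(0,I_k),
\label{eq:source}
\end{equation}
and derives dense and sparse detection boundaries in that experiment \cite[Assumption~6.1, Theorems~6.2 and~6.3]{Chen}. Its calibration to quantum data is left as an assumption. The parameter $M$ counts shots per coordinate, so measuring $k$ noncommuting coordinates one after another consumes $kM$ copies. In the other direction, a lower bound in \eqref{eq:source} does not constrain a measurement that never forms $Z$.

We determine how far the total cost can be reduced. Throughout, a decision problem is either a classification problem with finitely many composite classes or the estimation of a bounded vector under squared error. Suppose that every unit combination of the observables has second moment at most $s^2$ on the model. Theorem~\ref{thm:upper} shows that $2M$ copies solve every decision problem with at most four times its Gaussian risk. Theorem~\ref{thm:two} shows that no smaller multiple of $M$ suffices. For each $c<2$ there are binary problems whose Gaussian error is arbitrarily small, while $cM$ copies leave the error arbitrarily close to $1/2$.

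We then turn Gaussian lower bounds into copy lower bounds. For a model satisfying $c_-\sigma\preceq\rho\preceq c_+\sigma$ at a full-rank backbone $\sigma$, Theorem~\ref{thm:sandwich} places $n$ copies between two quantum Gaussian experiments whose sample sizes differ by the factor $c_+/c_-$. The classical experiment defined by the Fisher Gram matrix is calibrated within a further factor $2\eta$. Here $\eta\le\sqrt R$ if the perturbations couple only eigenvalues of $\sigma$ within a ratio $R$, and this dependence on $R$ is optimal. Applications include sharp constants for weak sparse Pauli dictionaries and, under conditions of the same type, a Gram-matrix formula for the cost of an arbitrary correlated dictionary.

These results do not come from simulating $Z$. Even for well-conditioned states, an unbiased record with the covariance in \eqref{eq:source} can require $\sqrt{kM}$ copies (Proposition~\ref{prop:record}). We instead transport the \emph{mean function} of a statistic from one experiment to the other. On both sides its second moment is controlled by the same Taylor series, and that series is monotone in the single-copy moment matrix. The resulting measurements are collective, and we make no claim about their circuit complexity.

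\subsection{Relation to existing quantum statistical theory}

Quantum local asymptotic normality identifies the Gaussian limit of many copies in fixed dimension \cite{KG,YFG}. In that limit, incompatibility costs at most a factor two in quadratic risk \cite{CSDV,TAD}. The unbiased estimator of \cite{PSW} gives a finite-sample counterpart with dimension-dependent correction terms. Those statements provide a simulation or an unbiased record once the sample is large relative to the dimension. Ours compares risks and needs no such relation. Dimension-free guarantees were known for particular statistics, including quadratic tests \cite{BOW} and scans \cite{HLM}. Recent finite-sample bounds for composite quantum tests appear in \cite{SPJ,LW}. We know of no earlier dimension-free comparison with the Gaussian risk of an arbitrary composite problem.

Several ingredients are established. Scalar quantum Bayes estimation is due to Personick \cite{Personick}. The factor-two guarantee for the square-root measurement is due to Barnum and Knill \cite{BK} for classification, and appears in \cite{MLW,ABR} for squared error. The order on experiments below is a quantum analogue of the $\chi^2$ form of the less-noisy order \cite{MP}. Our moment identities use the Fock-space structure shared by Gaussian and Poisson noise \cite{LP}, Poisson states \cite{Tsang}, and the quantum Hoeffding decomposition \cite{GB}. Kunisky \cite{Kunisky} compared classical noise models through related expansions of the low-degree likelihood ratio. General Gaussian dictionaries are studied in \cite{APV,Blocks}, and we claim no novelty for the purely Gaussian step in Corollary~\ref{cor:dictionary}. The contributions here are the two comparison theorems, their quantum consequences, and the examples that delimit them.

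\section{Problem Setting: Calibration as a Comparison of Experiments}

Calibration compares what can be decided from copies with what can be decided from a Gaussian observation of the same parameter. This section fixes the experiments and reduces the comparison to one real observable at a time.

\subsection{States, release coordinates, and experiments}

A model is an arbitrary family $(\rho_\theta)_{\theta\in\Theta}$ of states on $\C^d$, $d\ge2$. Labeled data are included by taking $\rho_\theta$ to be the classical--quantum state of one fresh example. For Hermitian $O_1,\ldots,O_k$ and $z\in\C^k$, put $O(z)=\sum_az_aO_a$ and
\[
(\mu_\theta)_a=\Tr(\rho_\theta O_a),\qquad (\Sigma_\theta)_{ab}=\Tr(\rho_\theta O_aO_b).
\]
Inner products are conjugate-linear in the first argument, so $\langle z,\Sigma_\theta z\rangle=\Tr(\rho_\theta O(z)^\dagger O(z))\ge0$. We write $|v|$ for the Euclidean norm.

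An experiment is a family $(\omega_\theta)$ of classical--quantum density operators. We use three.
\begin{enumerate}
\item $\sQ_n$ consists of $n$ copies: $\omega_\theta=\rho_\theta^{\otimes n}$.
\item $\sP_N$ consists of a Poisson number of copies: $\omega_\theta=\bigoplus_{n\ge0}e^{-N}\frac{N^n}{n!}\rho_\theta^{\otimes n}$.
\item For a complex matrix $\Gamma\succeq0$ with $\re\Gamma\succ0$, $\sG(\Gamma)$ is the Gaussian shift experiment \cite{Holevo,YFG}. Its von Neumann algebra is generated by unitaries $W(v)$, $v\in\R^k$, with
\begin{equation}
W(v)W(w)=e^{-iv^\top(\im\Gamma)w}W(v+w),\qquad
\Tr(\omega_\theta W(v))=e^{iv\cdot\mu_\theta-v^\top\Gamma v/2}.
\label{eq:weyl}
\end{equation}
\end{enumerate}
After a linear change of coordinates, $\sG(\Gamma)$ consists of a normal vector and finitely many displaced thermal modes. For real $\Gamma$ it is the classical observation $Z\sim\mathcal N(\mu_\theta,\Gamma)$, with $W(v)=e^{iv\cdot Z}$. Thus \eqref{eq:source} is $\sG(s^2I/M)$.

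\begin{definition}[Decision problem]
A decision problem is either a label map $y$ from $\Theta$ to a finite set, with loss $\mathbf 1\{\widehat y\ne y_\theta\}$, or a bounded target $t:\Theta\to\R^\ell$, with loss $|\widehat t-t_\theta|^2$. Write $\cR(\sE)$ for its minimax risk over all measurements in an experiment $\sE$, and $\cR_\pi(\sE)$ for its Bayes risk under a prior $\pi$.
\end{definition}

All priors are finitely supported. We have $\cR(\sE)=\sup_\pi\cR_\pi(\sE)$. Indeed, measurements with a fixed finite outcome set form a convex weak-$*$ compact set on which each risk is affine and continuous, so the minimax theorem applies. For estimation, project the decision onto the closed convex hull of $t(\Theta)$ and round it to a fine finite net. This increases every risk by an arbitrarily small amount.

The Bayes risk of $\sP_n$ is a Poisson average of the nonincreasing sequence $\cR_\pi(\sQ_j)$. A Poisson variable with integer mean $n$ has median $n$. Hence
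\begin{equation}
\cR(\sQ_n)\le2\cR(\sP_n).
\label{eq:depoisson}
\end{equation}

\subsection{From scalar observables to decisions}

For a prior $\pi$ and a real function $f$ on $\Theta$, define
\[
\mse(\sE;\pi,f)=\inf_{A}\sum_\theta\pi_\theta\Tr\bigl(\omega_\theta(A-f_\theta)^2\bigr),
\]
where $A$ ranges over bounded self-adjoint elements. Write $\sE\succeq\sF$ if $\mse(\sE;\pi,f)\le\mse(\sF;\pi,f)$ for all $\pi$ and $f$. For classical experiments, Jensen's inequality shows that this holds whenever $\sF$ can be generated from $\sE$. The next lemma restates the results of \cite{Personick,BK,MLW,ABR} in the form we need.

\begin{lemma}[Square-root measurement]
\label{lem:pgm}
Fix $\pi$ and a target $t=(t^1,\ldots,t^\ell)$, and let $S=\sum_j\mse(\sE;\pi,t^j)$. Every estimator has Bayes squared error at least $S$, and some estimator with values in $t(\Theta)$ has Bayes squared error at most $2S$. Consequently, $\sE\succeq\sF$ implies $\cR(\sE)\le2\cR(\sF)$ for every decision problem.
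\end{lemma}

\begin{proof}
For a measurement $\{\Pi_z\}$, put $A_j=\sum_zz_j\Pi_z$. Expanding $\sum_z(z_j-A_j)\Pi_z(z_j-A_j)\succeq0$ gives $\sum_z(z_j-x)^2\Pi_z\succeq(A_j-x)^2$ for all real $x$. This proves the lower bound.

Let $\bar\omega=\sum_\theta\pi_\theta\omega_\theta$. The square-root measurement $\{\Pi_\theta\}$ is defined by $\pi_\theta\omega_\theta=\bar\omega^{1/2}\Pi_\theta\bar\omega^{1/2}$ and completed arbitrarily off the support of $\bar\omega$. On self-adjoint elements, $(A,B)=\Tr(\bar\omega^{1/2}A\bar\omega^{1/2}B)$ is a symmetric positive semidefinite form, and $(A,A)\le\Tr(\bar\omega A^2)$ by Cauchy--Schwarz. The parameter $\theta$ and outcome $\theta'$ have joint law $(\Pi_\theta,\Pi_{\theta'})$, so both have marginal $\pi$. With $B=\sum_\theta f_\theta\Pi_\theta$,
\[
\E(f_\theta-f_{\theta'})^2=2\bigl(\E_\pi f^2-(B,B)\bigr).
\]
Any observable $A$ has risk $\E_\pi f^2-2(A,B)+\Tr(\bar\omega A^2)\ge\E_\pi f^2-(B,B)$. The measurement does not depend on $f$, so we may sum over $f=t^j$ and output $t_{\theta'}$.

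For classification take $t_\theta=e_{y_\theta}/\sqrt2$. On these values squared error equals the error indicator. Thus $S\le\cR_\pi\le2S$ for both kinds of problem, and the last assertion follows.
\end{proof}

\section{Shared Copies for Noncommuting Release Coordinates}

Scalar risk involves only the first two moments of an observable. These moments can be computed from its mean function without a joint distribution for the coordinates.

\subsection{A variational formula for scalar risk}

For an entire function $F$ on $\C^k$, a point $\mu\in\R^k$, and a complex matrix $\Gamma\succeq0$, define
\begin{equation}
\|F\|_{\mu,\Gamma}^2=\sum_{j\ge0}\frac1{j!}\bigl\langle\nabla^jF(\mu),\Gamma^{\otimes j}\nabla^jF(\mu)\bigr\rangle .
\label{eq:taylor}
\end{equation}
This is nondecreasing in $\Gamma$, because $0\preceq\Gamma\preceq\Gamma'$ implies $\Gamma^{\otimes j}\preceq\Gamma'^{\otimes j}$. A real trigonometric polynomial is a finite sum $F(x)=\sum_vc_ve^{iv\cdot x}$ with $v\in\R^k$ and $c_{-v}=\bar c_v$. For such $F$, summing the series gives
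\begin{equation}
\|F\|_{\mu,\Gamma}^2=\sum_{v,w}\bar c_vc_w\exp\bigl(i(w-v)\cdot\mu+v^\top\Gamma w\bigr).
\label{eq:kernel}
\end{equation}
Fix $\pi$ and $f$, and suppress them from the notation. For a family $\Gamma_\bullet=(\Gamma_\theta)$, set
\begin{equation}
V(\Gamma_\bullet)=\inf_F\sum_\theta\pi_\theta\|F-f_\theta\|_{\mu_\theta,\Gamma_\theta}^2,
\label{eq:V}
\end{equation}
where $F$ ranges over real trigonometric polynomials.

\begin{lemma}[Transport of mean functions]
\label{lem:V}
The following hold.
\begin{enumerate}
\item $\mse(\sG(\Gamma))=V(\Gamma)$.
\item $\mse(\sP_N)\le V(\Sigma_\bullet/N)$.
\item Admitting real polynomials in \eqref{eq:V} does not decrease the infimum.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Associate to $F$ the self-adjoint element $\widehat F=\sum_vc_ve^{v^\top\Gamma v/2}W(v)$. Constants map to the same constants, and \eqref{eq:weyl} and \eqref{eq:kernel} give
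\[
\Tr\bigl(\omega_\theta(\widehat F-f_\theta)^2\bigr)=\|F-f_\theta\|^2_{\mu_\theta,\Gamma}.
\]
These $\widehat F$ are all the self-adjoint elements of the unital $*$-algebra spanned by the $W(v)$. By Kaplansky's density theorem, every bounded self-adjoint $A$ is the strong limit of a bounded net of them. The risks converge along that net.

(2) Associate to $F$ the block-diagonal operator
\begin{equation}
\widehat F=\bigoplus_{n\ge0}\ \sum_vc_v\Bigl(I+\frac{iO(v)}N\Bigr)^{\otimes n}.
\label{eq:transport}
\end{equation}
Every block is Hermitian because $c_{-v}=\bar c_v$, and constants are again preserved. For any matrix $X$, the expectation of $\bigoplus_nX^{\otimes n}$ in $\sP_N$ is $\exp(N(\Tr\rho_\theta X-1))$. For $X=(I-iO(v)/N)(I+iO(w)/N)$,
\[
N(\Tr\rho_\theta X-1)=i(w-v)\cdot\mu_\theta+v^\top\Sigma_\theta w/N.
\]
By \eqref{eq:kernel}, the expectation of $(\widehat F-f_\theta)^2$ is $\|F-f_\theta\|^2_{\mu_\theta,\Sigma_\theta/N}<\infty$. Replacing all blocks beyond $n_0$ by zero gives bounded observables whose risks converge to this value.

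(3) For a real polynomial $F$ and $0<\epsilon\le1$, the function
\[
F_\epsilon(x)=F\bigl(\sin(\epsilon x_1)/\epsilon,\ldots,\sin(\epsilon x_k)/\epsilon\bigr)
\]
is a real trigonometric polynomial. Choose $\gamma>0$ with $\Gamma\preceq\gamma I$, and let $\zeta$ be a standard complex Gaussian vector. Orthogonality of its monomials gives
\[
\|F_\epsilon-F\|_{\mu,\Gamma}^2\le\|F_\epsilon-F\|_{\mu,\gamma I}^2=\E\bigl|(F_\epsilon-F)(\mu+\sqrt\gamma\,\zeta)\bigr|^2.
\]
This tends to zero by dominated convergence, since $|\sin(\epsilon z)|/\epsilon\le|z|e^{|z|}$.
\end{proof}

\subsection{Total copy cost of the Gaussian release experiment}

\begin{theorem}[Two copies per Gaussian shot]
\label{thm:upper}
Suppose that
\begin{equation}
\Tr\bigl(\rho_\theta O(v)^2\bigr)\le s^2|v|^2\qquad\text{for all }\theta\in\Theta,\ v\in\R^k.
\label{eq:moment}
\end{equation}
Then, for every decision problem and every integer $M\ge1$,
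\[
\cR(\sQ_{2M})\le4\,\cR\bigl(\sG(s^2I/M)\bigr).
\]
More generally, $\cR(\sQ_n)\le4\cR(\sG(\Gamma/n))$ whenever $\Sigma_\theta\preceq\Gamma$ for all $\theta$.
\end{theorem}

\begin{proof}
If $\Sigma_\theta\preceq\Gamma$, Lemma~\ref{lem:V} and monotonicity give
\[
\mse(\sP_n)\le V(\Sigma_\bullet/n)\le V(\Gamma/n)=\mse(\sG(\Gamma/n)).
\]
Lemma~\ref{lem:pgm} and \eqref{eq:depoisson} prove the general statement. The entrywise conjugate $\overline{\Sigma_\theta}$ is positive semidefinite, so \eqref{eq:moment} yields $\Sigma_\theta\preceq2\re\Sigma_\theta\preceq2s^2I$. Take $n=2M$.
\end{proof}

Condition \eqref{eq:moment} concerns uncentered moments of all linear combinations. It holds for every state if $\|O(v)\|_\op\le s|v|$. For Hilbert--Schmidt orthonormal coordinates one has $\Sigma_\theta\preceq\|\rho_\theta\|_\op I$, so the general statement applies directly.

\begin{corollary}[Release tests with a total copy budget]
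Assume \eqref{eq:moment}, let $0<\delta<1$, and put $L=\log(4/\delta)$.
\begin{enumerate}
\item Suppose every $O_a$ has zero twirl under a group $H$. The $H$-symmetric states of the model can be distinguished from those with $|\mu_\theta|\ge r$, with error at most $\delta$, using $2\lceil16s^2(\sqrt{kL}+L)/r^2\rceil$ copies.
\item Suppose $\mu_\theta$ lists the coordinates of a symmetric $p\times p$ curvature matrix $K_\theta$ in a Frobenius-orthonormal basis. Let $S$ be a known symmetric penalty, and suppose $K_\theta-S$ has no eigenvalue in $[-\gamma,\gamma]$. Its number of positive eigenvalues can be found, with error at most $\delta$, using $2\lceil s^2(2\sqrt p+\sqrt{2L})^2/\gamma^2\rceil$ copies.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), symmetric states have $\mu_\theta=0$. The Gaussian norm test has both errors at most $e^{-L}$ when $Mr^2\ge16s^2(\sqrt{kL}+L)$ \cite[Theorem~6.2]{Chen}. In (2), the Gaussian noise is $sM^{-1/2}(\Xi+\Xi^\top)/2$, where $\Xi$ has independent standard normal entries. With probability at least $1-e^{-L}$, $\|\Xi\|_\op\le2\sqrt p+\sqrt{2L}$ \cite{DS}. Weyl's inequality then preserves the eigenvalue count. Apply Theorem~\ref{thm:upper} in both cases.
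\end{proof}

\section{Copy Lower Bounds from the Gaussian Experiment}

Mean functions can also be transported in the opposite direction. Every observable on $n$ copies has a polynomial mean, and its second moment controls the series \eqref{eq:taylor}.

\subsection{Two-sided calibration at a backbone}

Fix a full-rank state $\sigma$ with eigenvalues $\lambda_i$. In this section, $O_1,\ldots,O_k$ is a basis of the Hermitian operators with $\Tr(\sigma O)=0$, so $k=d^2-1$. Define
\[
\Gamma_{ab}=\Tr(\sigma O_aO_b),\qquad \Gamma^\#_{ab}=\Tr(\sigma^{1/2}O_a\sigma^{1/2}O_b).
\]
The matrix $\Gamma$ is the covariance in quantum local asymptotic normality at $\sigma$. The matrix $\Gamma^\#$ is real. For traceless Hermitian $X$, written in an eigenbasis of $\sigma$, put
\[
\|X\|_{\mathrm{Fi}}^2=\sum_{i,j}\frac{2|X_{ij}|^2}{\lambda_i+\lambda_j},\qquad
\|X\|_\#^2=\sum_{i,j}\frac{|X_{ij}|^2}{\sqrt{\lambda_i\lambda_j}}.
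\]
The first form is the Fisher Gram form used in \cite{Chen}. Let $\cX\ne\{0\}$ be the real span of the perturbations $X_\theta=\rho_\theta-\sigma$, and define
\begin{equation}
\eta=\max_{0\ne X\in\cX}\frac{\|X\|_\#^2}{\|X\|_{\mathrm{Fi}}^2}.
\label{eq:eta}
\end{equation}
If $(X_\theta)_{ij}=0$ whenever $\lambda_i>R\lambda_j$, where $R\ge1$, then $\eta\le(R+1)/(2\sqrt R)\le\sqrt R$. Finally, let $\sZ_M$ be the classical experiment that observes $X_\theta+M^{-1/2}\xi$, with $\xi$ standard Gaussian on $(\cX,\|\cdot\|_{\mathrm{Fi}})$. This is \eqref{eq:source} after Fisher orthogonalization.

\begin{theorem}[Gaussian calibration at every sample size]
\label{thm:sandwich}
Let $c_-,c_+>0$. For every decision problem and every $n\ge1$, the following hold.
\begin{enumerate}
\item If $\rho_\theta\succeq c_-\sigma$ for all $\theta$, then
\[
\cR(\sQ_n)\ge\tfrac12\cR\bigl(\sG(c_-\Gamma/n)\bigr)
\qquad\text{and}\qquad
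\cR(\sQ_n)\ge\tfrac12\cR\bigl(\sZ_{\eta n/c_-}\bigr).
\]
\item If $\rho_\theta\preceq c_+\sigma$ for all $\theta$, then
\[
\cR(\sQ_n)\le4\cR\bigl(\sG(c_+\Gamma/n)\bigr)
\qquad\text{and}\qquad
\cR(\sQ_n)\le4\cR\bigl(\sZ_{n/(2c_+)}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The classical experiments.} For traceless Hermitian $X$, let $\mu(X)=(\Tr XO_a)_a$. Then
\[
\mu(X)^\top(\re\Gamma)^{-1}\mu(X)=\sup_{O=O^\dagger}\bigl(2\Tr XO-\Tr\sigma O^2\bigr)=\|X\|_{\mathrm{Fi}}^2.
\]
The supremum may include uncentered $O$, since adding $cI$ to a centered $O$ subtracts $c^2$. In the same way, $\mu(X)^\top(\Gamma^\#)^{-1}\mu(X)=\|X\|_\#^2$. In a whitened Gaussian shift experiment, the projection onto the span of the means is sufficient. Thus $\sG(\re\Gamma/M)$ is equivalent to $\sZ_M$, and $\sG(\Gamma^\#/M)$ is equivalent to an observation on $\cX$ with precision form $M\|\cdot\|_\#^2$. By \eqref{eq:eta}, the latter can be generated from $\sZ_{\eta M}$ by adding independent noise. Hence
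\begin{equation}
\sZ_{\eta M}\succeq\sG(\Gamma^\#/M).
\label{eq:addnoise}
\end{equation}

\emph{Upper bounds.} If $\rho_\theta\preceq c_+\sigma$, then $\Sigma_\theta\preceq c_+\Gamma\preceq2c_+\re\Gamma$. Theorem~\ref{thm:upper} gives (2).

\emph{The mean polynomial.} Let $\rho(x)$ be the unique trace-one Hermitian matrix with $\Tr(\rho(x)O_a)=x_a$. It is affine in $x$. For a Hermitian $A$ on $n$ copies, define the real polynomial
\[
F(x)=\Tr\bigl(A\rho(x)^{\otimes n}\bigr),
\]
which does not depend on $\theta$. Now fix $\theta$ and put $\widetilde O_a=O_a-(\mu_\theta)_aI$. These operators and $I$ form a real basis of the Hermitian matrices. There are therefore real tensors $A_S\in(\R^k)^{\otimes|S|}$ such that
\[
A-f_\theta=\sum_{S\subseteq[n]}\ \sum_{a\in[k]^S}A_S(a)\prod_{i\in S}\widetilde O_{a_i}^{(i)},
\]
where the superscript specifies the copy. Since $\Tr(\rho(\mu_\theta+h)\widetilde O_a)=h_a$,
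\[
F(\mu_\theta+h)-f_\theta=\sum_S\langle A_S,h^{\otimes|S|}\rangle,
\qquad
\nabla^j(F-f_\theta)(\mu_\theta)=j!\,\operatorname{Sym}\sum_{|S|=j}A_S.
\]
Here $\operatorname{Sym}$ averages over permutations of the tensor factors. For any $C\succeq0$, the seminorm $\|T\|_C^2=\langle T,C^{\otimes j}T\rangle$ is invariant under those permutations. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}
\|F-f_\theta\|^2_{\mu_\theta,C/n}
\le\sum_{j=0}^n\frac{j!\binom nj}{n^j}\sum_{|S|=j}\|A_S\|_C^2
\le\sum_S\|A_S\|_C^2.
\label{eq:hoeffding}
\end{equation}

\emph{Second moments.} Put $C_{ab}=\Tr(\rho_\theta\widetilde O_a\widetilde O_b)$ and $C^\#_{ab}=\Tr(\rho_\theta^{1/2}\widetilde O_a\rho_\theta^{1/2}\widetilde O_b)$. Write $\omega=\rho_\theta^{\otimes n}$ and $B=A-f_\theta$. Since $\Tr(\rho_\theta\widetilde O_a)=0$, cross terms with different sets $S$ vanish, and
\begin{equation}
\Tr(\omega B^2)=\sum_S\|A_S\|_C^2,\qquad
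\Tr(\omega B^2)\ge\Tr(\omega^{1/2}B\omega^{1/2}B)=\sum_S\|A_S\|_{C^\#}^2.
\label{eq:orthogonal}
\end{equation}
Assume $\rho_\theta\succeq c_-\sigma$. For $z\in\C^k$, write $Y=\sum_az_a\widetilde O_a=O(z)-cI$. Then
\[
\langle z,Cz\rangle\ge c_-\Tr(\sigma Y^\dagger Y)=c_-\bigl(\langle z,\Gamma z\rangle+|c|^2\bigr),
\]
so $C\succeq c_-\Gamma$. Operator monotonicity gives $\rho_\theta^{1/2}\succeq\sqrt{c_-}\,\sigma^{1/2}$. Applying it to each factor in turn, for real $z$,
\[
z^\top C^\#z\ge c_-\Tr(\sigma^{1/2}Y\sigma^{1/2}Y)=c_-\bigl(z^\top\Gamma^\#z+c^2\bigr).
\]
Both matrices are real, so $C^\#\succeq c_-\Gamma^\#$.

\emph{Lower bounds.} By \eqref{eq:hoeffding}, \eqref{eq:orthogonal}, and monotonicity, both choices $\Gamma'\in\{\Gamma,\Gamma^\#\}$ satisfy
\[
\|F-f_\theta\|^2_{\mu_\theta,c_-\Gamma'/n}\le\Tr\bigl(\rho_\theta^{\otimes n}(A-f_\theta)^2\bigr)\qquad\text{for every }\theta.
\]
Average over $\pi$, take the infimum over $A$, and use parts (1) and (3) of Lemma~\ref{lem:V}. This gives $\sG(c_-\Gamma'/n)\succeq\sQ_n$. Lemma~\ref{lem:pgm} and \eqref{eq:addnoise} prove (1).
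\end{proof}

\begin{remark}[Local release of a thermal backbone]
The constants can stay bounded when $\sigma$ has an exponentially large condition number. Let $\sigma\propto e^{-E}$, where $E$ is a sum of commuting terms. Let $\rho_\theta=U_\theta\sigma U_\theta^\dagger$, and suppose the terms meeting the support of each $U_\theta$ have total norm at most $J$. Split $E=E_1+E_2$ into those terms and the rest. Both $U_\theta$ and $E_1$ commute with $E_2$. Hence $e^{-2J}\sigma\preceq\rho_\theta\preceq e^{2J}\sigma$, and $X_\theta$ connects only energies at most $2J$ apart. One may take $c_\pm=e^{\pm2J}$, and $\eta\le\cosh J$, at every system size.
\end{remark}

\subsection{Sharp boundaries for Pauli dictionaries}

At the maximally mixed backbone $\Gamma$ is real, so the factor two in the copy count disappears.

\begin{corollary}[Sharp thresholds transfer]
\label{cor:pauli}
Let $P_1,\ldots,P_k$ be distinct nonidentity Pauli strings. Consider any family of states $\rho_\mu=(I+\sum_a\mu_aP_a)/d$ with $\|\sum_a\mu_aP_a\|_\op\le\epsilon<1$. Then $\sZ_M$ is equivalent to observing $\mathcal N(\mu,I_k/M)$, and every decision problem satisfies
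\[
\tfrac12\cR(\sZ_{n/(1-\epsilon)})\le\cR(\sQ_n)\le4\cR(\sZ_{n/(1+\epsilon)}).
\]
In particular, fix $1/2<\beta\le1$ and test $\mu=0$ against vectors with exactly $\lfloor k^{1-\beta}\rfloor$ nonzero entries, each equal to $\pm u$. Suppose $k\to\infty$, $k^{1-\beta}u\to0$, and $nu^2/(2\log k)\to c$. Put
\[
c_*(\beta)=\begin{cases}\beta-\frac12,&\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}
\]
Then $\cR(\sQ_n)\to0$ if $c>c_*(\beta)$, and $\liminf\cR(\sQ_n)\ge1/4$ if $c<c_*(\beta)$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:sandwich} with $\sigma=I/d$, the Pauli basis, $\Gamma=I$, and $c_\pm=1\pm\epsilon$. In the sparse problem take $\epsilon=k^{1-\beta}u$. When $Mu^2/(2\log k)\to c$, the Gaussian minimax error tends to $0$ for $c>c_*(\beta)$ and to $1/2$ for $c<c_*(\beta)$. This is the Ingster--Donoho--Jin boundary \cite{IS,DJ,ACP}.
\end{proof}

The Pauli-spike family of \cite[Proposition~3.7]{Chen} is the case $k=d^2-1$, $\beta=1$, $u=r\sqrt d$. As $d\to\infty$ with $r\sqrt d\to0$, its copy threshold is $(4+o(1))\log d/(dr^2)$. The single-copy scan given there uses at least $16\log d/r^2$ copies.

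\subsection{Arbitrary correlated dictionaries}

Corollary~6.4 of \cite{Chen} brackets the Gaussian search cost by the dictionary size and the size of an orthogonal subdictionary. The calibration gives a formula for the quantum cost. For states $\rho_1,\ldots,\rho_p\ne\sigma$, let $G$ be the Fisher Gram matrix of the $X_j=\rho_j-\sigma$, and define
\[
\cE(M)=\min_\pi\sum_{j,l}\pi_j\pi_le^{MG_{jl}},\qquad
M_\delta=\min\{M\ge0:\cE(M)\ge1/(4\delta)\},
\]
where $\pi$ ranges over probability vectors.

\begin{corollary}[Copy cost of a correlated dictionary]
\label{cor:dictionary}
Suppose $\rho_j\preceq c_+\sigma$ for all $j$, and let $0<\delta\le1/8$. The least number $n_\delta$ of copies that distinguishes $\sigma$ from $\{\rho_1,\ldots,\rho_p\}$ with worst-case error at most $\delta$ satisfies
\[
M_\delta/\eta\le n_\delta\le\lceil80c_+M_\delta\rceil.
\]
If every $\rho_j$ has twirl $\sigma$ under a finite group $H$, one may take $c_+=|H|$.
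\end{corollary}

\begin{proof}
The lower bound is the standard second-moment argument. Let $G^\#$ be the Gram matrix for $\|\cdot\|_\#$. Then $1+G^\#_{jl}=\Tr(\rho_j\sigma^{-1/2}\rho_l\sigma^{-1/2})\ge0$. For a test $0\preceq T\preceq I$ with errors at most $\delta$, Cauchy--Schwarz gives
\[
\frac14\le\Bigl(\sum_j\pi_j\Tr\rho_j^{\otimes n}T\Bigr)^2
\le\Tr(\sigma^{\otimes n}T^2)\sum_{j,l}\pi_j\pi_l(1+G^\#_{jl})^n
\le\delta\sum_{j,l}\pi_j\pi_le^{\eta nG_{jl}}.
\]
The last step uses $1+x\le e^x$, the relation $0\preceq G^\#\preceq\eta G$, and the Schur product theorem. Minimizing over $\pi$ gives $\eta n\ge M_\delta$.

For the upper bound we use the Gaussian estimate
\begin{equation}
\cR(\sZ_M)\le\cE(M/4)^{-1/2}.
\label{eq:energy}
\end{equation}
A comparison of this energy with Gaussian affinity appears in \cite[Theorem~2]{Blocks}. We derive the form needed here from Borell's reverse hypercontractive inequality \cite{Borell}. For independent standard Gaussian vectors $\xi,\xi'$ and positive $h$, that inequality, at exponents $-1$ and $1/2$, states
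\[
\E\,g(\xi)^{-1}\le(\E h(\xi))^{-2},\qquad\text{where}\quad g(z)=\E\,h\bigl(z/2+\sqrt3\,\xi'/2\bigr)^2.
\]
Rescale the observation to unit noise, with alternative means $x_j=\sqrt M X_j$ in Fisher-orthonormal coordinates. Let $\pi$ attain $\cE=\cE(M/4)$, and take $h(z)=\sum_l\pi_l\exp(x_l\cdot z/2-|x_l|^2/8)$. Then $\E g(\xi)=\cE$. First-order optimality of $\pi$ gives $\E h(x_j/2+\xi)=\sum_l\pi_le^{MG_{jl}/4}\ge\cE$ for every $j$. Borell's inequality for $h(x_j/2+\cdot)$ gives $\E g(x_j+\xi)^{-1}\le\cE^{-2}$. By Markov's inequality, rejecting when $g>\cE^{3/2}$ proves \eqref{eq:energy}.

Theorem~\ref{thm:sandwich} now gives $\cR(\sQ_n)\le4\cE(n/(8c_+))^{-1/2}$. Jensen's inequality gives $\cE(aM)\ge\cE(M)^a$ for $a\ge1$. For $n\ge80c_+M_\delta$, the error is therefore at most $4(4\delta)^5\le\delta$. Finally, if $\rho_j$ has twirl $\sigma$, then $\rho_j\preceq\sum_{h\in H}U_h\rho_jU_h^\dagger=|H|\sigma$.
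\end{proof}

\section{Limits of the Calibration}

Three features of the comparison are unavoidable: the factor two in the copy count, the factor $\eta$ in the classical lower bound, and the absence of a simulated record.

\subsection{The factor two is optimal for binary tests}

The construction places the label in a high power of a complex amplitude. The Gaussian record contains both quadratures at their individual noise levels, and the power amplifies that advantage.

\begin{theorem}[Optimal copy overhead]
\label{thm:two}
For every $0<c<2$ and $0<\delta<1/2$, there are observables with $\|O(v)\|_\op=|v|$, all odd under one reflection, with the following property. For every sufficiently large $M$, some binary classification problem on a finite family of pure states satisfies
\[
\cR(\sG(I/M))\le\delta,\qquad \cR(\sQ_{\lfloor cM\rfloor})\ge\tfrac12-\delta.
\]
\end{theorem}

\begin{proof}
Fix $c<c'<2$. Choose integers $L\ge6/\delta$ and $q\ge2$ with $L(c'/2)^q\le\delta^2/4$, and put $m=Lq!\,q^q$. On $\C^{m+1}$ define
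\[
O_j=\ket0\bra j+\ket j\bra0,\qquad O_{m+j}=-i\ket0\bra j+i\ket j\bra0,\qquad 1\le j\le m.
\]
They satisfy $\|O(v)\|_\op=|v|$ and anticommute with $2\ket0\bra0-I$. For $M\ge m$, use the states
\[
\ket{\psi_u}=\alpha\ket0+\frac1{\sqrt{2qM}}\sum_{j=1}^mu_j\ket j,\qquad
\alpha=\sqrt{1-\frac m{2qM}},
\]
where $u_1^q=\cdots=u_m^q=y\in\{+1,-1\}$. The label is $y$.

\emph{The Gaussian test.} The variables $\zeta_j=\sqrt{M/2}\,(Z_j+iZ_{m+j})$ are independent complex Gaussians with unit variance and means $\alpha u_j/\sqrt q$. Expanding the $q$th power in orthogonal monomials gives $\E\zeta_j^q=y\alpha^qq^{-q/2}$ and
\[
\E|\zeta_j^q-\E\zeta_j^q|^2=q!\sum_{h=0}^{q-1}\binom qh\frac{(\alpha^2/q)^h}{h!}\le e\,q!.
\]
By Chebyshev's inequality, the sign of $\re\sum_j\zeta_j^q$ errs with probability at most
\[
\frac{e\,q!\,q^q}{m\alpha^{2q}}\le\frac{2e}L\le\delta,
\]
where we used $\alpha^{2q}\ge1-m/(2M)\ge1/2$.

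\emph{The quantum lower bound.} Put $N=c'M$. The experiment $\sP_N$ is obtained by measuring the total particle number of the coherent state
\[
e^{-N/2}\bigoplus_{n\ge0}\sqrt{N^n/n!}\,\ket{\psi_u}^{\otimes n}.
\]
This state is a product over $m+1$ modes. Mode $0$ does not depend on $u$, and mode $j$ has amplitude $\sqrt x\,u_j$ with $x=c'/(2q)$.

Take $y$ uniform and, given $y$, take the $u_j$ independently and uniformly among the $q$th roots of $y$. Let $p_l$ be the Poisson probabilities with mean $x$. Averaging removes all coherences between occupation numbers that differ modulo $q$. Given $y$, each mode $j\ge1$ is thus in the state
\[
\sum_{h=0}^{q-1}\ket{\chi_h^y}\bra{\chi_h^y},\qquad
\ket{\chi_h^y}=\sum_{l\ge0}y^l\sqrt{p_{h+lq}}\,\ket{h+lq}.
\]
The two purifications $\sum_h\ket{\chi_h^\pm}\ket h$ have overlap
\[
\sum_{l\ge0}(-1)^{\lfloor l/q\rfloor}p_l\ge1-2\sum_{l\ge q}p_l\ge1-\frac{2x^q}{q!}.
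\]
Over all modes, the overlap is at least $1-2mx^q/q!=1-2L(c'/2)^q\ge1-\delta^2/2$. The trace distance between the two mixtures is therefore at most $\delta$, and $\cR(\sP_N)\ge(1-\delta)/2$.

A rule for $\lfloor cM\rfloor$ copies can be run in $\sP_N$ unless the Poisson count is below $cM$. For large $M$ that event has probability at most $\delta/2$, which proves the claim.
\end{proof}

Since $\delta$ is arbitrary, a larger constant in front of the risk in Theorem~\ref{thm:upper} cannot compensate for a smaller multiple of $M$.

\subsection{Cold backbones beat the classical boundary}

\begin{proposition}[The factor $\eta$ is necessary]
\label{prop:eta}
For every $R\ge1$, there are a backbone $\sigma$ of condition number $R$, a binary problem with $\sigma/2\preceq\rho_\theta\preceq2\sigma$ and $\eta=(R+1)/(2\sqrt R)$, and arbitrarily large corresponding budgets $M$ such that
\[
\cR(\sZ_M)>1/3,\qquad \cR(\sQ_{\lceil128M/\eta\rceil})<1/3.
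\]
The signal size depends on $M$, and every state has twirl $\sigma$ under one reflection.
\end{proposition}

\begin{proof}
Choose an integer $m\ge\eta$. On $\C^m\oplus\C^m$, put $\sigma=(RI\oplus I)/(m(R+1))$ and use the reflection $I\oplus(-I)$. Let $r^2=m/M$. Test $\sigma$ against $\sigma+X$, where $X$ is any Hermitian block-off-diagonal matrix with $\|X\|_{\mathrm{Fi}}=r$. For large $M$ the operator inequalities hold. The space $\cX$ has dimension $k=2m^2$ and gives the stated value of $\eta$.

By \cite[Theorem~6.2]{Chen}, the two Gaussian errors sum to at least
\[
1-\tfrac12\sqrt{\exp\bigl(M^2r^4/(2k)\bigr)-1}=1-\tfrac12\sqrt{e^{1/4}-1}>2/3.
\]

For the quantum test, pair each basis vector of the first block with each basis vector of the second. As observables, use $\sqrt m$ times the two off-diagonal Pauli matrices on each pair. Then $|\mu_\theta|=\|X_\theta\|_{\mathrm{Fi}}$. The matrix $\Gamma=(\Tr\sigma O_aO_b)$ of these $k$ observables has $2\times2$ blocks with diagonal entries $1$ and off-diagonal entries $\pm i(R-1)/(R+1)$. Hence
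\[
\sum_{a,b}\Gamma_{ab}^2=k\left(1-\Bigl(\frac{R-1}{R+1}\Bigr)^2\right)=\frac{2m^2}{\eta^2}.
\]
Take $F(x)=\sum_ax_a^2/r^2$ and $f_\theta=F(\mu_\theta)\in\{0,1\}$. Since $\Sigma_\theta\preceq2\Gamma$, Lemma~\ref{lem:V} gives, for every prior,
\[
\mse(\sP_n)\le\sup_\theta\|F-f_\theta\|^2_{\mu_\theta,2\Gamma/n}
=\frac8{nr^2}+\frac{16m^2}{\eta^2n^2r^4}.
\]
By Lemma~\ref{lem:pgm} and \eqref{eq:depoisson}, $\cR(\sQ_n)$ is at most four times this value. For $nr^2\ge128m/\eta\ge128$, it is at most $1/4+1/256<1/3$.
\end{proof}

Thus the dense boundary of \cite{Chen}, read in Fisher coordinates, is not a copy lower bound for general backbones. The worst loss is of order $\sqrt R$ when $c_\pm$ are fixed. The quantum Gaussian comparison in Theorem~\ref{thm:sandwich} remains valid on this example.

\subsection{The Gaussian record has no bounded-overhead simulation}

The last example uses an uncertainty relation for Pauli observables, in the manner of the lower bounds in \cite{CCHL}.

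\begin{proposition}[Cost of producing the record]
\label{prop:record}
Let $O_1,\ldots,O_k$, $k\ge2$, be pairwise anticommuting Hermitian unitaries, and let $\rho_\mu=(I+O(\mu))/d$ for $|\mu|\le1/2$. Consider a measurement on $n$ copies with outcome $Z\in\R^k$.
\begin{enumerate}
\item If $\E_\mu Z=\mu$ throughout the model and $\E_0|Z|^2\le k/M$, then $n\ge\sqrt{kM}$.
\item If $M\ge4$ and the law of $Z$ is within total variation $1/10$ of $\mathcal N(\mu,I/M)$ throughout the model, then $n\ge\frac12\sqrt M\log(k/2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P_\mu$ be the outcome law. Write the measurement as $\Pi(dz)=d^n\varpi_zP_0(dz)$, where each $\varpi_z$ is a state. Then
\[
\frac{dP_\mu}{dP_0}(z)=\Tr\bigl(\varpi_z(I+O(\mu))^{\otimes n}\bigr).
\]
For (1), differentiate $\E_\mu Z_a=\mu_a$ with respect to $\mu_a$ at zero and sum over $a$. Since $\|O(z)\|_\op=|z|$,
\[
k=\int\sum_{i=1}^n\Tr\bigl(\varpi_zO(z)^{(i)}\bigr)P_0(dz)\le n\,\E_0|Z|\le n\sqrt{k/M}.
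\]

For (2), put $\epsilon=M^{-1/2}$ and $O_a^S=\prod_{i\in S}O_a^{(i)}$. For fixed $S$ of odd size, these operators anticommute as $a$ varies. Hence $\sum_a(\Tr\varpi_zO_a^S)^2\le1$. Only odd sets contribute to $P_{\epsilon e_a}-P_{-\epsilon e_a}$, so
\[
\frac1k\sum_a\operatorname{TV}(P_{\epsilon e_a},P_{-\epsilon e_a})
\le\frac1{\sqrt k}\sum_{|S|\text{ odd}}\epsilon^{|S|}\le\frac{e^{n\epsilon}}{2\sqrt k}.
\]
Each corresponding pair of Gaussians is at total variation distance greater than $0.68$. The left side is therefore at least $0.48$, which implies $e^{2n\epsilon}\ge k/2$.
\end{proof}

This model has $s=1$, $\eta=1$, $c_-=1/2$, and $c_+=3/2$. Its risks are calibrated uniformly in $k$, while the cost of simulating its record diverges with $k$ at fixed $M$. Theorem~\ref{thm:sandwich} therefore cannot be strengthened to a dimension-free Le Cam equivalence.

\section{Discussion and Conclusion}

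For classification and squared-error estimation, the Gaussian release experiment has a precise price in copies. Under a uniform second-moment bound, two copies per Gaussian shot suffice for all coordinates together, up to a factor four in risk, and two is optimal. For states comparable to a full-rank backbone, a quantum Gaussian experiment also limits every measurement. The classical Fisher experiment does so up to the necessary factor $\eta$. Within these models, a new release problem can be studied in Gaussian noise and its upper and lower bounds carried back to copies.

Several questions remain. The observable \eqref{eq:transport} and the square-root measurement may be expensive to implement, and we have not determined what survives with bounded quantum memory. Lemma~\ref{lem:pgm} does not cover maximum-norm or operator-norm estimation loss. The lower bound also requires a common multiple of one backbone below all states, so it applies to bands of symmetric states and does not characterize unrestricted symmetric nulls. The functional \eqref{eq:V} already allows the moment matrix to vary with the state, which makes it a natural starting point for that case.

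\end{document}
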